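\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof that Generating Hard Robust Instances Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard instances for min-max combinatorial optimization can be generated by
choosing the scenarios so that the robust optimal value is as large as
possible. Goerigk and Maher, who proposed this model, proved that its master
problem is NP-hard, and that the model is $\Sigma^p_2$-complete if the
scenarios are chosen jointly from a polyhedron.

We obtain both hardness results from one observation: under a probability
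vector, a solution has cost one exactly if it contains the support of that
vector. No integrality argument, negative costs or coupling of scenarios is
needed. As a by-product, $\Sigma^p_2$-completeness is seen to hold for
nonnegative scenarios that are chosen independently of each other.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and
let $\pmb{c}^1,\ldots,\pmb{c}^N$ be cost vectors, called scenarios. The
associated min-max robust problem \cite{KY97} reads
\[ \min_{\pmb{x}\in\X}\ \max_{i=1,\ldots,N}\ \pmb{c}^i\pmb{x}. \]
To produce challenging benchmarks for it, Goerigk and Maher \cite{GM20} treat
the scenarios as variables and maximize the value above. They call this model
MRO (``maximize robust objective''), and solve it through a sequence of master
problems in which $\X$ is replaced by a list of $K$ candidate solutions. The
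method was carried over to other robustness criteria in \cite{GK22}.

Two theorems are proved in \cite{GM20}, by separate arguments. The first says
that the master problem is NP-hard \cite[Theorem~1]{GM20}. Its proof starts
from \textsc{Hitting Set}, groups the candidates by the scenario they are
assigned to, and argues by cases that the scenarios may be taken to be
binary.\footnote{One of the cases uses that sets without a common element
include two disjoint sets. This fails for the edges of a triangle, although
the conclusion drawn there is correct.} The second says that MRO over a
polyhedron is $\Sigma^p_2$-complete \cite[Appendix~A]{GM20}. Here, existential
and universal variables of a formula are represented by two kinds of items,
literals are counted with signs, and auxiliary continuous variables tie the
scenarios together. These variables are projected out to obtain the polyhedron,
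and must be moved to $\pm1$ to recover a truth assignment. We know of no other
proofs of these theorems.

The aim of this note is to prove both theorems with less effort. We use only
probability vectors as scenarios. Whether a solution reaches cost one then
depends on the supports alone, so fractional values need no treatment. After a
lemma of a few lines, \textsc{Vertex Cover} and quantified satisfiability are
simply special cases of the two problems.

Several ingredients are taken from earlier work. Our instance of the master
problem is that of \cite{GM20}, restricted to sets of size two, and only its
analysis differs. For MRO the construction itself is different, but we keep from
\cite{GM20} the source problem, the nominal problem and the use of one scenario
per term. Fixing a truth assignment by forbidding one literal of each variable
is a familiar device, see, e.g., \cite[proof of Theorem~1]{GLW22}. Membership
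in $\Sigma^p_2$ follows the standard pattern of small certificates, see, e.g.,
\cite[Section~2]{PKGH26}.

Section~\ref{sec:model} states the model and proves the lemma. We apply it to
the master problem and to MRO in Section~\ref{sec:complexity}, and close with
some consequences in Section~\ref{sec:conclusions}.

\section{The Optimization Model}\label{sec:model}

We put $[n]=\{1,\ldots,n\}$ and identify $\pmb{x}\in\{0,1\}^n$ with the set of
items that it selects. For a polyhedron $\cU\subseteq\R^{n\times N}$ and a
nonempty set $\Y\subseteq\{0,1\}^n$, let
\[ \val(\cU,\Y)=\max_{(\pmb{c}^1,\ldots,\pmb{c}^N)\in\cU}\
   \min_{\pmb{x}\in\Y}\ \max_{i\in[N]}\ \pmb{c}^i\pmb{x}. \]
The decision version of MRO asks whether $\val(\cU,\X)\ge\tau$ for a given
rational $\tau$. As usual, $\cU$ is given by rational linear inequalities, and
membership in $\X$ can be tested in polynomial time.

For instance generation, \cite{GM20} uses products
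$\cU=\cU_1\times\dots\times\cU_N$ of sets
\begin{equation}\label{eq:box}
\cU_i=\Big\{\pmb{c}\in\R^n_+ :\
\underline{c}^i_k\le c_k\le\overline{c}^i_k\ \ \forall k\in[n],\ \
\sum_{k\in[n]}c_k=\sum_{k\in[n]}\tilde{c}^i_k\Big\}
\end{equation}
around initial scenarios $\tilde{\pmb{c}}^i$, and in particular the bounds
\begin{equation}\label{eq:budget}
\underline{c}^i_k=\max\{\tilde{c}^i_k-b,0\},\qquad
\overline{c}^i_k=\min\{\tilde{c}^i_k+b,C\}
\end{equation}
for a budget $b$ and a cost cap $C$. The \emph{master problem} is to compute
$\val(\cU,\Y)$ for such a product and an explicit list
$\Y=\{\pmb{x}^1,\ldots,\pmb{x}^K\}\subseteq\X$. (In \cite{GM20}, the innermost
maximum is written out with binary variables.)

Two nominal problems will appear. In \textsc{Selection}, a solution is any set
of $p$ items. In \textsc{Representative Selection}, the items are partitioned
into groups, and a solution takes exactly one item from each group.

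For a nonempty set $A\subseteq[n]$, let $\Delta(A)$ be the set of probability
vectors in $\R^n$ whose support lies in $A$, and let $\pmb{u}_A$ be the uniform
probability vector on $A$. Both $\Delta(A)$ and $\{\pmb{u}_A\}$ are of the
form~\eqref{eq:box}.

\begin{lemma}\label{lem:support}
Let $A_1,\ldots,A_s,T_1,\ldots,T_m\subseteq[n]$ be nonempty, where $m=0$ is
allowed, and let
\[ \cU=\Delta(A_1)\times\dots\times\Delta(A_s)\times
   \{\pmb{u}_{T_1}\}\times\dots\times\{\pmb{u}_{T_m}\}. \]
Then $\val(\cU,\Y)\ge1$ if and only if there are items
$v_1\in A_1,\ldots,v_s\in A_s$ such that every $\pmb{x}\in\Y$ contains one of
the items $v_i$ or one of the sets $T_j$.
\end{lemma}

\begin{proof}
A probability vector $\pmb{c}$ satisfies $\pmb{c}\pmb{x}\ge1$ if and only if
$\supp\pmb{c}\subseteq\pmb{x}$. So $\val(\cU,\Y)\ge1$ means that the scenarios
can be chosen such that every $\pmb{x}\in\Y$ contains the support of one of
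them. Given such scenarios, take any $v_i\in\supp\pmb{c}^i$ for $i\in[s]$.
Conversely, given the items, take $\pmb{c}^i=\pmb{u}_{\{v_i\}}$ for $i\in[s]$.
\end{proof}

\section{Complexity Results}\label{sec:complexity}

\subsection{Complexity of the Master Problem}

The first theorem is the case of Lemma~\ref{lem:support} in which every
scenario ranges over the whole simplex.

\begin{theorem}\label{thm:master}
When the number $K$ of candidates belongs to the input, the master problem is
NP-hard. This holds for \textsc{Selection} with $p=2$ and the
bounds~\eqref{eq:budget} with $b=C=1$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Vertex Cover}, which is NP-complete \cite{GJ79}: Given a
graph on $[n]$ with at least one edge and a number $N\in[n]$, are there
vertices $v_1,\ldots,v_N$, not necessarily distinct, such that every edge
contains one of them?

Let $\Y$ be the set of edges, and put $b=C=1$ and $\tilde{c}^i_k=1/n$ for all
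$i\in[N]$, $k\in[n]$. Then $\cU_i=\Delta([n])$ for all $i$. By
Lemma~\ref{lem:support} with $s=N$ and $m=0$, such vertices exist if and only
if $\val(\cU,\Y)\ge1$.
\end{proof}

\subsection{Complexity of MRO}

For the second theorem, the sets $A_i$ are pairs of opposite literals.

\begin{theorem}\label{thm:mro}
MRO over a polyhedron $\cU$ is $\Sigma^p_2$-complete. It remains so for
\textsc{Representative Selection} with groups of size two, when $\cU$ is a
product of sets of the form~\eqref{eq:box}.
\end{theorem}

\begin{proof}
\emph{Hardness.} We reduce from \textsc{2-Quantified 3-Dnf-Sat}, which is
$\Sigma^p_2$-complete \cite{Sto76}: Given a disjunction $\phi$ of terms
$T_1,\ldots,T_m$, each a conjunction of three literals in the variables
$\alpha_1,\ldots,\alpha_s,\beta_1,\ldots,\beta_t$, does
$\exists\pmb{\alpha}\,\forall\pmb{\beta}:\phi(\pmb{\alpha},\pmb{\beta})$ hold?

The items are the literals, and the two literals of each variable form a group.
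Thus $\X$ is the set of truth assignments, each written as its set of true
literals. Regard each $T_j$ as a set of literals, put
$A_i=\{\alpha_i,\neg\alpha_i\}$ for $i\in[s]$, and take $\cU$ as in
Lemma~\ref{lem:support}. This takes polynomial time.

Choosing items $v_i\in A_i$ is the same as choosing $\pmb{\alpha}$, with $v_i$
as the false literal of $\alpha_i$. The solutions that contain no $v_i$ are
then precisely the assignments that extend $\pmb{\alpha}$. By the lemma,
$\val(\cU,\X)\ge1$ if and only if, for some $\pmb{\alpha}$, every extension
contains a term. This is the statement
$\exists\pmb{\alpha}\,\forall\pmb{\beta}:\phi(\pmb{\alpha},\pmb{\beta})$.

\emph{Membership.} The inequality $\val(\cU,\X)\ge\tau$ reads
\[ \exists(\pmb{c}^1,\ldots,\pmb{c}^N)\in\cU\quad\forall\pmb{x}\in\X:\quad
   \max_{i\in[N]}\pmb{c}^i\pmb{x}\ge\tau, \]
so we only need a witness of polynomial size, a point left implicit in
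\cite{GM20}. Take any witness, and let $i(\pmb{x})$ attain the maximum for
$\pmb{x}$. Then the linear system
\[ (\pmb{c}^1,\ldots,\pmb{c}^N)\in\cU,\qquad
   \pmb{c}^{i(\pmb{x})}\pmb{x}\ge\tau\quad\forall\pmb{x}\in\X \]
is feasible, and all its solutions are witnesses. A feasible system of rational
linear inequalities in $d$ variables, each of encoding length at most $L$, has
a solution of encoding length polynomial in $d$ and $L$, however many
inequalities there are \cite[Theorem~10.2]{Sch86}. This gives the required
witness.
\end{proof}

As an illustration with shorter terms, take
$\phi=(\alpha\wedge\beta)\vee(\alpha\wedge\neg\beta)$. The construction gives
the following scenarios, where $\theta\in[0,1]$ is free.
\begin{center}
\begin{tabular}{r|cccc}
 & $\alpha$ & $\neg\alpha$ & $\beta$ & $\neg\beta$\\
\hline
$\pmb{c}^1$ & $1-\theta$ & $\theta$ & $0$ & $0$\\
$\pmb{c}^2$ & $1/2$ & $0$ & $1/2$ & $0$\\
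$\pmb{c}^3$ & $1/2$ & $0$ & $0$ & $1/2$
\end{tabular}
\end{center}
The two solutions containing $\alpha$ have robust value $1$, and the other two
have robust value $\max\{\theta,1/2\}$. The optimum $1$ is reached at
$\theta=1$, which declares $\neg\alpha$ to be the false literal.

\section{Conclusions}\label{sec:conclusions}

Both hardness results of \cite{GM20} follow from one lemma on the supports of
probability vectors. The instances are plain enough that two more facts can be
read off.

First, Theorem~\ref{thm:mro} also holds for \textsc{Selection}. Put $p=s+t$,
and add the pair $\{z,\neg z\}$ to the sets $T_j$ for every variable $z$. A set
of $p$ literals contains such a pair if and only if it is not a truth
assignment, so the condition in Lemma~\ref{lem:support} is unchanged.

Second, the reductions have a gap. Take any scenarios of a no-instance, and let
$v_i$ be a most expensive item of $\pmb{c}^i$ for $i\in[s]$. Some solution
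contains no $v_i$ and no $T_j$. In each scenario it misses a most expensive
item and contains at most two items of positive cost, so its cost is at most
$2/3$. Distinguishing the value $1$ from values of at most $2/3$ is therefore
NP-hard for the master problem, and $\Sigma^p_2$-hard for MRO.

The sets in Theorem~\ref{thm:mro} have individual bounds for each coefficient.
Neither our proof nor that of \cite{GM20} shows $\Sigma^p_2$-hardness under the
common budget~\eqref{eq:budget}, which we leave as a question for further work.

\begin{thebibliography}{PKGH26}

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem[GK22]{GK22}
M.~Goerigk and M.~Khosravi.
Benchmarking problems for robust discrete optimization.
arXiv:2201.04985, 2022.

\bibitem[GLW22]{GLW22}
M.~Goerigk, S.~Lendl, and L.~Wulf.
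On the complexity of robust multi-stage problems in the polynomial hierarchy.
arXiv:2209.01011, 2022.

\bibitem[GM20]{GM20}
M.~Goerigk and S.~J. Maher.
Generating hard instances for robust combinatorial optimization.
\emph{European Journal of Operational Research}, 280(1):34--45, 2020.
arXiv:1811.00824.

\bibitem[KY97]{KY97}
P.~Kouvelis and G.~Yu.
\emph{Robust Discrete Optimization and Its Applications}.
Kluwer, 1997.

\bibitem[PKGH26]{PKGH26}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\end{thebibliography}

\end{document}
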